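# ON STRONGLY MONOTONE OPERATORS IN BANACH SPACES WITHOUT STRONGLY CONVEX AUXILIARY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The auxiliary principle technique for variational-like inequalities needs a strongly convex function. We ask whether a Banach space that carries a strongly monotone operator must carry such a function. The answer is yes if the operator is Lipschitz continuous on a ball of a reflexive space, and we show that it becomes no under a logarithmic weakening of this condition. For every $r\ge2$ we construct a separable superreflexive space $X$ and a strongly monotone homeomorphism $T:X\to X^*$ with modulus of continuity $O(t\log^7(1/t))$ on bounded sets, although no continuous function on a ball of $X$ is uniformly convex of power type $r$. On the unit ball of $X$, auxiliary problems built on $T$ depend on their data in a Lipschitz way, which no continuous convex auxiliary function can ensure.

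2020 *Mathematics Subject Classification.* 47H05, 47J20, 46B03, 49J40.

*Key words and phrases.* Variational-like inequality, auxiliary principle technique, strongly monotone operator, uniformly convex function, superreflexive space.

## 1. Introduction

Variational inequalities describe equilibria in mechanics, economics and optimization. In a variational-like inequality the displacement $v-u$ is replaced by a kernel $\eta(v,u)$. Such problems are usually treated by the auxiliary principle technique [8, 9], in which each step solves a simpler problem whose leading term is the derivative of a strongly convex function $h$. Ansari and Yao [1] applied the technique in Hilbert spaces. Zhang, Liu and Kang [21] proved its convergence for a general class of problems in reflexive Banach spaces.

Theorem 4.1 of [21] assumes both that the data are strongly monotone and that a strongly convex $h$ is available. Its data are also Lipschitz continuous. When the constraint set has an interior point, this forces the space to be isomorphic to a Hilbert space (Proposition 2.1). To reach other spaces one must weaken Lipschitz continuity, and a basic question then arises. *Does a Banach space with a strongly monotone operator always have a continuous strongly convex function?*

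There are reasons to expect so. The usual strongly monotone operators outside Hilbert spaces are derivatives, such as the duality mappings of $L^p$, $1<p<2$. Asplund's decomposition extracts a convex potential from a monotone operator [3, 7, 18]. For online convex optimization, Srebro, Sridharan and Tewari [20] showed that a good convergence rate implies the existence of an auxiliary function that nearly attains it.

By [6, 13], the question concerns renormings with modulus of convexity of power type 2. The closest negative results known to us are those of Pisier [14] and Pisier and Xu [15]. They show that Rademacher type and cotype do not determine which renormings exist, but they do not construct monotone operators.

We answer the question negatively in a strong form (Theorem 5.1). For each $r\ge2$ there are a separable superreflexive space $X$, depending on $r$, and a homeomorphism $T:X\to X^*$ such that

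$$\langle Tx-Ty,x-y\rangle\ge\|x-y\|^2,\qquad \|Tx-Ty\|\le C\|x-y\|\log^7\frac{4R}{\|x-y\|}$$

for distinct $x,y$ of norm at most $R$. Yet no continuous function on a ball of $X$ is uniformly convex of power type $r$. Thus strong monotonicity, even with almost Lipschitz continuity, guarantees no prescribed power type of convexity. Nonsymmetric auxiliary operators, considered by Renaud and Cohen [16], therefore exist in spaces where strongly convex auxiliary functions do not.

Section 3 constructs $X$ and a first monotone operator. Section 4 proves that $X$ is almost as smooth as a Hilbert space. Section 5 combines these facts to obtain $T$, and Section 6 applies it to auxiliary problems.

## 2. Preliminaries

All spaces are real. Let $D$ be a nonempty closed convex subset of a reflexive Banach space $X$, and let $\Phi:D\times D\to\mathbb R$. We consider the problem of finding $u\in D$ such that

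$$\Phi(u,v)\ge0,\quad\forall v\in D.\tag{1}$$

**Special cases**

(A) The problem of [21] is (1) with
$$\Phi(u,v)=a(u,v-u)+b(gu,v)-b(gu,u)-\langle N(Tu,Au)-w^*,\eta(v,u)\rangle,$$
in the notation of that paper.

(B) If $\Phi(u,v)=\langle Fu,v-u\rangle$, then (1) is a variational inequality.

(C) If $\Phi(u,v)=f(v)-f(u)$, then (1) is the minimization of $f$ on $D$.

**Definition 2.1.** Let $\eta:D\times D\to X$ and $r\ge2$.

(1) A mapping $T:D\to X^*$ is *$\eta$-strongly monotone* if $\langle Tx-Ty,\eta(x,y)\rangle\ge c\|x-y\|^2$ for some $c>0$ and all $x,y\in D$. When $\eta(x,y)=x-y$, it is *strongly monotone*.

(2) A real function $h$ on a convex set is *uniformly convex of power type $r$*, or *$r$-convex*, if for some $c>0$ and all $x,y$ in that set,
$$h\Big(\frac{x+y}2\Big)\le\frac{h(x)+h(y)}2-c\|x-y\|^r.$$

A strongly convex function is $2$-convex, and hence $r$-convex on bounded sets for every $r\ge2$.

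The next statement follows from a standard differentiation argument.

**Proposition 2.1.** *Let $D$ be a ball in a reflexive space $X$. Suppose that $\|\eta(x,y)\|\le\xi\|x-y\|$ and $\eta(x,y)=\eta(x,z)+\eta(z,y)$ on $D$. If some Lipschitz continuous $T:D\to X^*$ is $\eta$-strongly monotone, then $X$ is isomorphic to a Hilbert space. In particular, $X$ has a smooth strongly convex function.*

*Proof.* Let $x_0$ be the center of $D$ and put $e(x)=\eta(x,x_0)$. Then $e$ is Lipschitz and $\eta(x,y)=e(x)-e(y)$. Let $F$ be a finite-dimensional subspace. The restrictions of $T$ and $e$ to $D\cap(x_0+F)$ take values in reflexive spaces, so they are differentiable at a common point $x$ [4].

The quadratic form $q_F(z)=\langle T'(x)z,e'(x)z\rangle$ satisfies $c\|z\|^2\le q_F(z)\le\xi\operatorname{Lip}(T)\|z\|^2$ on $F$. Take the pointwise limit of $q_F$ along an ultrafilter refining the order filter of the subspaces $F$. It is the square of an equivalent Hilbert norm. □

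**Assumption 2.1.** For all $u,v\in D$:

(a) $\Phi(u,u)=0$ and $\Phi(u,v)+\Phi(v,u)\le0$;

(b) $\Phi(u,\cdot)$ is convex and lower semicontinuous, and $\Phi(\cdot,v)$ is upper semicontinuous.

**Lemma 2.1** ([5, 10]). *Let $D$ be a nonempty closed convex subset of a reflexive space $X$.*

(a) *Let $0\in D$, and let $A:D\to X^*$ be continuous and monotone with $\langle Ax,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. For each $f\in X^*$ there is $u\in D$ with $\langle Au-f,v-u\rangle\ge0$ for all $v\in D$. In particular, $A$ is onto if $D=X$.*

(b) *If $D$ is bounded and Assumption 2.1 holds, then* (1) *has a solution.*

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent symmetric random signs.

**Definition 2.2.** A finite sequence $(y_i)$ is *predictable* if $y_i$ is a function of $\varepsilon_1,\dots,\varepsilon_{i-1}$. It is *$n$-sparse* if, for every choice of signs, at most $n$ of its terms are nonzero.

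**Lemma 2.2.** *Let $(a_i)$ be real, predictable and $n$-sparse. Put $Z=\sum\varepsilon_ia_i$ and $V=\sum a_i^2$. For $d>0$,*
$$\mathbb E\big[Z^2\,\mathbf 1_{\{|Z|>(1+d)\sqrt V\}}\big]\le8n^2e^{-d^2/4}\,\mathbb EV.$$

*Proof.* Fix $l\in\mathbb Z$, and let $\tau$ be the first $i$ with $a_1^2+\dots+a_i^2>2^l/n$. This index exists exactly when $nV>2^l$, and the event $\{\tau=i\}$ depends only on $\varepsilon_1,\dots,\varepsilon_{i-1}$. By the Cauchy–Schwarz inequality, $|\sum_{i<\tau}\varepsilon_ia_i|\le2^{l/2}$. On the event
$$\Omega_l=\{2^l<V\le2^{l+1},\ |Z|>(1+d)\sqrt V\}$$
we therefore have $|\sum_{i\ge\tau}\varepsilon_ia_i|>d\,2^{l/2}$ and $\sum_{i\ge\tau}a_i^2\le2^{l+1}$.

Condition on $\tau$ and on the preceding signs. For every real $\beta$, the variable $\exp\sum_{i\ge\tau}(\beta\varepsilon_ia_i-\beta^2a_i^2/2)$ has conditional mean at most one. Markov's inequality gives $\mathbb P(\Omega_l)\le2e^{-d^2/4}\mathbb P(nV>2^l)$. Since $Z^2\le nV$, the expectation in the lemma is at most
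$$4ne^{-d^2/4}\sum_{l}2^l\,\mathbb P(nV>2^l)\le8n^2e^{-d^2/4}\mathbb EV.\qquad\square$$

## 3. A tree space without auxiliary functions

From now on fix $r\ge2$ and $0<\alpha<1/r$, and put
$$\lambda=2^{-\alpha},\qquad\kappa=(1-\lambda)^{-1}.$$
The letter $C$ denotes constants that depend only on $\alpha$. Our space is generated by segments of a tree, as is the predual of the James tree space [12].

Let $\mathbb T$ be the infinite rooted binary tree, with the root at level $0$. Let $k\ge0$, and let $o$ be a node whose level is divisible by $2^k$. The *block of order $k$ with top $o$* consists of $o$ and its descendants fewer than $2^k$ levels below it. We write $k(B)$ for the order of a block $B$. The blocks of each order partition $\mathbb T$. A block of order $j$ lies in exactly one block of each order $k\ge j$.

A *flow* on $B$ is a function $z:B\to\mathbb R$ whose value at each node above the bottom level of $B$ is the sum of its values at the two children. We extend flows by zero to $\mathbb T$. Let $F_B$ be the space of flows on $B$, with norm
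$$|z|_1=\sum_{t\text{ a bottom node of }B}|z(t)|,$$
and let $F_B^+$ be the cone of nonnegative flows. A *path* in $B$ runs from its top to a bottom node. The indicators of paths form an $\ell^1$ basis of $F_B$. We denote the dual norm by $|\cdot|_\infty$.

Let $E$ be the space of families $z=(z_B)$, with $z_B\in F_B$, for which
$$\|z\|_E^2=\sum_B\lambda^{-2k(B)}|z_B|_1^2<\infty.$$
Put $Qz=\sum_Bz_B$. Each node lies in one block of each order, so this series converges pointwise and $|Qz(t)|\le\sqrt\kappa\,\|z\|_E$.

We define $X=Q(E)$, with the quotient norm. The space $E$ is a countable $\ell^2$-sum of finite-dimensional spaces. Hence $X$ is separable and reflexive, and

$$|x(t)|\le\sqrt\kappa\,\|x\|\quad(x\in X),\qquad\|f\|^2=\sum_B\lambda^{2k(B)}|f_B|_\infty^2\quad(f\in X^*),\tag{2}$$

where $f_B$ is the restriction of $f$ to $F_B$.

**Theorem 3.1.** *No continuous function on a ball of $X$ is $r$-convex.*

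*Proof.* Suppose that such a function exists. After restricting, translating and dilating it, we obtain a bounded $r$-convex function $h$ on the closed unit ball.

Let $n=2^k$, and let $B$ be the block of order $k$ containing the root. For $t\in B$, let $x_t$ be $n^{-\alpha}$ times the average of the indicators of the paths through $t$. Then $\|x_t\|\le1$. If $t',t''\in B$ are the children of $t$, then $x_t=(x_{t'}+x_{t''})/2$. Evaluation at $t'$ and (2) give $\|x_{t'}-x_{t''}\|\ge\kappa^{-1/2}n^{-\alpha}$.

The average of $h(x_t)$ over a level therefore increases by at least $c\kappa^{-r/2}n^{-\alpha r}$ from each level to the next. Thus the oscillation of $h$ is at least $c\kappa^{-r/2}(n-1)n^{-\alpha r}$. This tends to infinity with $n$, a contradiction. □

We shall write flows as sums of flows on smaller blocks. For a block $B$ of order $k$, define a norm on $F_B$ by
$$N_B(z)^2=\min\Big\{\sum_{B'\subseteq B}\lambda^{k-k(B')}|\zeta_{B'}|_1^2:\ \zeta_{B'}\in F_{B'},\ \sum_{B'\subseteq B}\zeta_{B'}=z\Big\}.$$
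Clearly $N_B(z)\le|z|_1$.

**Lemma 3.1.** *For $z\in E$, we have $\|Qz\|^2\le\kappa\sum_B\lambda^{-2k(B)}N_B(z_B)^2$.*

*Proof.* Choose optimal decompositions $z_B=\sum_{B'\subseteq B}\zeta_{B,B'}$ and put $\zeta_{B'}=\sum_{B\supseteq B'}\zeta_{B,B'}$. If $k(B')=j$, the Cauchy–Schwarz inequality gives
$$\Big(\lambda^{-j}\sum_{B\supseteq B'}|\zeta_{B,B'}|_1\Big)^2\le\kappa\sum_{B\supseteq B'}\lambda^{k(B)-j}\lambda^{-2k(B)}|\zeta_{B,B'}|_1^2.$$
Summing over $B'$ bounds $\|\zeta\|_E^2$ by the required quantity. The same estimate shows that the double series converges absolutely at each node, so $Q\zeta=Qz$. □

In the next two lemmas $B$ is a block of order $k$ with top $o$. For $0\le j<k$, let $U_j$ be the set of nodes of $B$ whose level is divisible by $2^{j+1}$. For $s\in U_j$, let $D_j(s)\subset B$ be the set of descendants exactly $2^j$ levels below $s$.

A *transition rule* assigns to each node a probability distribution on its two children. We write $p(t|s)$ for the probability that the resulting downward walk from $s$ visits $t$.

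**Lemma 3.2.** *For every transition rule and every $z\in F_B$,*
$$N_B(z)^2\le z(o)^2+\sum_{j<k}\lambda^{k-j}\sum_{s\in U_j}\sum_{t\in D_j(s)}\big(z(t)-z(s)p(t|s)\big)^2.$$

*Proof.* For $t\in B$, let $t_j$ be the top of the block of order $j$ containing $t$. Thus $t_0=t$ and $t_k=o$. Since $p(t|t_{j+1})=p(t_j|t_{j+1})p(t|t_j)$, telescoping gives
$$z(t)=z(o)p(t|o)+\sum_{j<k}\big(z(t_j)-z(t_{j+1})p(t_j|t_{j+1})\big)\,p(t|t_j).$$
The $j$th term vanishes if $t_j=t_{j+1}$. Otherwise $t_{j+1}\in U_j$ and $t_j\in D_j(t_{j+1})$. On any block with top $s$, the function $p(\cdot|s)$ is a flow of norm one. The identity is therefore an admissible decomposition of $z$ with the stated cost. □

The following operator is the main ingredient of the construction. It is assembled from conditional distributions, as are the dilated convex functions used on game trees [11]. Its bound does not depend on the depth of the block.

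**Lemma 3.3.** *There is a continuous mapping $A_B:F_B^+\to F_B^*$ such that, for $\mu,\nu\in F_B^+$,*
$$\langle A_B\mu,\mu\rangle=|\mu|_1^2,\qquad|A_B\mu|_\infty\le\kappa|\mu|_1,\qquad\langle A_B\mu-A_B\nu,\mu-\nu\rangle\ge N_B(\mu-\nu)^2.$$

*Proof.* Fix $j<k$. For $s\in U_j$, let $\pi_s$ be the probability vector $(\mu(t)/\mu(s))_{t\in D_j(s)}$, chosen arbitrarily if $\mu(s)=0$. Write $|\cdot|_2$ for the Euclidean norm, and define $R_j\mu\in F_B^*$ by
$$\langle R_j\mu,z\rangle=\sum_{s\in U_j}\sum_{t\in D_j(s)}\mu(s)\big(\pi_s(t)-|\pi_s|_2^2\big)z(t).$$
Every probability vector satisfies $-(1-\pi(t))^2\le\pi(t)-|\pi|_2^2\le1-\pi(t)$. Hence

$$\big|\mu(s)\big(\pi_s(t)-|\pi_s|_2^2\big)\big|\le\mu(s)-\mu(t).\tag{3}$$

In particular, $R_j$ is continuous, including where some $\mu(s)$ vanishes. The flow $\mu$ is nonincreasing along each path. Summing (3) along a path therefore gives $|R_j\mu|_\infty\le\mu(o)=|\mu|_1$.

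Let $\pi'_s$ be the vectors associated with $\nu$. Then
$$\langle R_j\mu,\nu\rangle=\sum_{s\in U_j}\mu(s)\nu(s)\big(\pi_s\cdot\pi'_s-|\pi_s|_2^2\big).$$
It follows that $\langle R_j\mu,\mu\rangle=0$ and

$$\langle R_j\mu-R_j\nu,\mu-\nu\rangle=\sum_{s\in U_j}\mu(s)\nu(s)|\pi_s-\pi'_s|_2^2.\tag{4}$$

Define
$$\langle A_B\mu,z\rangle=\mu(o)z(o)+\sum_{j<k}\lambda^{k-j}\langle R_j\mu,z\rangle.$$
The first two assertions follow at once.

For the third, put $z=\mu-\nu$ and $\sigma=\mu+\nu$. Choose a transition rule with $p(t|s)=\sigma(t)/\sigma(s)$ whenever $\sigma(s)>0$ and $t$ descends from $s$. For $s\in U_j$ with $\sigma(s)>0$ and $t\in D_j(s)$,
$$z(t)-z(s)p(t|s)=\frac{2\mu(s)\nu(s)}{\mu(s)+\nu(s)}\big(\pi_s(t)-\pi'_s(t)\big).$$
The square of the fraction is at most $\mu(s)\nu(s)$. If $\sigma(s)=0$, the left side vanishes. Lemma 3.2 and (4) now give the third assertion. □

**Theorem 3.2.** *There is a mapping $S:X^*\to X$ with $S0=0$ such that, for all $f,f'\in X^*$,*
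$$\langle f,Sf\rangle\ge\kappa^{-2}\|f\|^2,\qquad\|Sf-Sf'\|^2\le2\kappa\langle f-f',Sf-Sf'\rangle.$$
*In particular, $S$ is monotone and Lipschitz continuous.*

*Proof.* Let $B$ have order $k$. By Lemmas 2.1(a) and 3.3, for each sign there is a unique $\mu_B^\pm\in F_B^+$ with

$$\langle A_B\mu_B^\pm\mp\lambda^{2k}f_B,\ \nu-\mu_B^\pm\rangle\ge0,\quad\forall\nu\in F_B^+.\tag{5}$$

Taking $\nu=0$ and $\nu=2\mu_B^\pm$ gives $|\mu_B^\pm|_1^2=\pm\lambda^{2k}\langle f_B,\mu_B^\pm\rangle$. Hence $|\mu_B^\pm|_1\le\lambda^{2k}|f_B|_\infty$, and $\mu^\pm\in E$ by (2). Taking $\nu-\mu_B^\pm$ to be the indicator of a path gives
$$\lambda^{2k}|f_B|_\infty\le\kappa\max\{|\mu_B^+|_1,|\mu_B^-|_1\}.$$
Put $Sf=Q(\mu^+-\mu^-)$. Then $S0=0$ and
$$\langle f,Sf\rangle=\sum_B\lambda^{-2k(B)}\big(|\mu_B^+|_1^2+|\mu_B^-|_1^2\big)\ge\kappa^{-2}\|f\|^2.$$

Let $\nu^\pm$ correspond to $f'$. Test (5) for each of $f,f'$ at the solution for the other, add, and use Lemma 3.3. This yields
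$$\pm\lambda^{2k}\langle f_B-f'_B,\mu_B^\pm-\nu_B^\pm\rangle\ge N_B(\mu_B^\pm-\nu_B^\pm)^2.$$
Multiply by $\lambda^{-2k}$ and sum over blocks and signs. By Lemma 3.1,
$$\langle f-f',Sf-Sf'\rangle\ge\frac1\kappa\sum_\pm\|Q(\mu^\pm-\nu^\pm)\|^2\ge\frac1{2\kappa}\|Sf-Sf'\|^2.\qquad\square$$

**Remark 3.1.** By Lemma 2.1(a), $S$ is onto. Any right inverse of $S$ is a strongly monotone operator on $X$ with linear growth. Together with Theorem 3.1, this already answers the question of the introduction. The next two sections supply the regularity.

## 4. Smoothness of the tree space

The next proof uses the heavy path decomposition of Sleator and Tarjan [19].

**Lemma 4.1.** *If $(y_i)$ is a predictable $n$-sparse sequence in $X$, then*
$$\mathbb E\Big\|\sum\varepsilon_iy_i\Big\|^2\le C\log^2(2n)\sum\mathbb E\|y_i\|^2.$$

*Proof.* By reflexivity, each $y_i$ has a preimage in $E$ of the same norm. These preimages may be chosen predictably. By Lemma 3.1, it suffices to prove

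$$\mathbb E\,N_B(Z)^2\le C\log^2(2n)\,\mathbb EW,\qquad Z=\sum\varepsilon_iz_i,\quad W=\sum|z_i|_1^2,\tag{6}$$

for a predictable $n$-sparse sequence $(z_i)$ in a single space $F_B$. Let $B$ have order $k$ and top $o$.

Put $c_i=|z_i|_1$. Let $m_i$ be the nonnegative flow with bottom values $|z_i(t)|/c_i$, with $m_i=0$ if $c_i=0$. Then $|z_i(t)|\le c_im_i(t)$ throughout $B$, and $\sigma=\sum m_i$ satisfies $\sigma(o)\le n$.

For each choice of signs, use the transition rule that moves with probability one to a child with the larger value of $\sigma$. Fix $j<k$. For $s\in U_j$, let $s^\sharp\in D_j(s)$ be the node reached from $s$. We claim that

$$\sum_{s\in U_j}m_i(s)\big(m_i(s)-m_i(s^\sharp)\big)\le\log_2n+3.\tag{7}$$

If $m_i\ne0$, regard it as a probability distribution on paths. The left side of (7) is the mean of $\sum m_i(s)$, summed over those $s\in U_j$ on the path for which $s^\sharp$ is not on the path. Between two successive such nodes, the path takes a step that at least halves $\sigma$. This sum is therefore at most $\sum_{l\ge0}\min\{1,n2^{-l}\}$, which proves (7).

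For $\Theta\subseteq D_j(s)$, write $z(\Theta)=\sum_{t\in\Theta}z(t)$ and $V(\Theta)=\sum_iz_i(\Theta)^2$. Let $\operatorname{Av}_\Theta$ denote the average over all subsets of $D_j(s)$. Then

$$\begin{aligned}\sum_{t\in D_j(s)}\big(Z(t)-Z(s)p(t|s)\big)^2&=\Big(\sum_{t\ne s^\sharp}Z(t)\Big)^2+\sum_{t\ne s^\sharp}Z(t)^2\\&=8\operatorname{Av}_\Theta\big[\mathbf 1_{\{s^\sharp\notin\Theta\}}Z(\Theta)^2\big].\end{aligned}\tag{8}$$

Put $d=2\sqrt{\log(n^22^{k-j})}$, and split the last expression into two parts according to whether $|Z(\Theta)|\le(1+d)\sqrt{V(\Theta)}$.

If $s^\sharp\notin\Theta$, then $V(\Theta)\le\sum_ic_i^2m_i(s)(m_i(s)-m_i(s^\sharp))$. By (7), the first part, summed over $s\in U_j$, is at most $8(1+d)^2(\log_2n+3)W$.

In the second part, drop the condition $s^\sharp\notin\Theta$ and apply Lemma 2.2 to each fixed $\Theta$. We have $V(\Theta)\le\sum_ic_i^2m_i(s)$ and $\sum_{s\in U_j}m_i(s)\le2^{k-j}$. So the second part, summed over $s$, has expectation at most
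$$64n^2e^{-d^2/4}2^{k-j}\,\mathbb EW=64\,\mathbb EW.$$

Thus the sum of (8) over $s\in U_j$ has expectation at most $C(k-j)\log^2(2n)\mathbb EW$. Also $\mathbb EZ(o)^2\le\mathbb EW$. Since $\sum_{l\ge1}l\lambda^l<\infty$, Lemma 3.2 gives (6). □

We turn this estimate into a norm by Pisier's method [13].

**Theorem 4.1.** *The space $X$ has an equivalent uniformly smooth norm $\|\cdot\|_0$, and so is superreflexive. The duality mapping $J$ of this norm satisfies*

$$\|Jx-Jy\|_0\le Cm^2\langle Jx-Jy,x-y\rangle^{1/2}+Cm^42^{-m}R\tag{9}$$

*for every integer $m\ge1$ and all $\|x\|_0,\|y\|_0\le R$.*

*Proof.* Put $\theta(t)=\inf_{m\ge1}m^4(t^2+4^{-m})$, where $m$ runs over the integers. This function is nondecreasing, and $\theta(t)=o(t)$ as $t\to0$. Moreover, $\theta(t)\ge t^2$, $\theta(ct)\le c^2\theta(t)$ for $c\ge1$, and $l^44^{-l}\le C\theta(2^{-l})$ for $l\ge1$.

*Step 1.* We show that every predictable sequence in $X$ satisfies

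$$\mathbb E\Big\|\sum\varepsilon_iy_i\Big\|\le C_0\Big(1+\sum\mathbb E\,\theta(\|y_i\|)\Big),\tag{10}$$

where $C_0$ depends only on $\alpha$. The terms with $\|y_i\|>1$ are handled by the triangle inequality.

For $l\ge1$, let $M_l$ count the indices with $2^{-l}<\|y_i\|\le2^{1-l}$. Divide these indices, in increasing order, into batches of size $n=\lceil4^l/l^6\rceil$, the last of which may be incomplete. Membership in a batch is predictable. Suppose that a given batch is nonempty with probability $P$. By Lemma 4.1 and the Cauchy–Schwarz inequality, its sum has expected norm at most
$$C\log(2n)\sqrt n\,2^{-l}P\le Cl^{-2}P.$$
These probabilities add up to at most $1+\mathbb EM_l/n$. The contribution of this value of $l$ is thus at most $C(l^{-2}+l^44^{-l}\mathbb EM_l)$. Summing over $l$ proves (10).

*Step 2.* Define
$$\varphi(x)=\sup\Big\{\mathbb E\Big\|x+\sum\varepsilon_iy_i\Big\|-C_0\sum\mathbb E\,\theta(\|y_i\|)\Big\},$$
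where the supremum is over all predictable sequences. The function $\varphi$ is even, convex and $1$-Lipschitz, and $\|x\|\le\varphi(x)\le\|x\|+C_0$. Take $y_1=y$ and continue, according to the sign $\varepsilon_1$, with nearly optimal sequences for $x\pm y$. This shows that

$$\varphi(x+y)+\varphi(x-y)\le2\varphi(x)+2C_0\theta(\|y\|).\tag{11}$$

Let $\|\cdot\|_0$ be the equivalent norm with unit ball $\{\varphi\le C_0+1\}$. Since $\varphi(0)\le C_0$, convexity gives $\varphi(z)\ge C_0+\|z\|_0$ whenever $\|z\|_0\ge1$.

Let $\|x\|_0=1$ and $f\in\partial\varphi(x)$. Then $\|f\|\le1$ and $\langle f,x\rangle\ge1$. If $\langle f,z\rangle=0$, then $\varphi(x-z)\ge\varphi(x)$, so (11) implies
$$\|x+z\|_0\le1+2C_0\theta(\|z\|).$$
For $\|y\|\le1/2$, write $y=\beta x+z$ with $\langle f,z\rangle=0$. Here $|\beta|\le\|y\|$ and $\|z\|\le C\|y\|$. Consequently,
$$\|x\pm y\|_0=(1\pm\beta)\Big\|x\pm\frac z{1\pm\beta}\Big\|_0\le(1\pm\beta)\big(1+C\theta(\|y\|)\big).$$
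Adding these two inequalities proves uniform smoothness.

Put $g=\frac12\|\cdot\|_0^2$. Adding their squares and using homogeneity gives

$$g(x+y)+g(x-y)-2g(x)\le L\big(\|y\|_0^2+4^{-m}\|x\|_0^2\big),\qquad L=Cm^4,\tag{12}$$

whenever $\|y\|\le\|x\|_0/2$. For the remaining $y$, (12) follows from the triangle inequality.

*Step 3.* Recall that $J=g'$. Let $\|x\|_0,\|y\|_0\le R$ and $\Delta=\langle Jx-Jy,x-y\rangle$. Convexity and (12) give, for every $z\in X$,
$$g(x)-\Delta+\langle Jy,z\rangle\le g(x+z)\le g(x)+\langle Jx,z\rangle+L\big(\|z\|_0^2+4^{-m}R^2\big).$$
Optimizing over $z$ yields $\|Jx-Jy\|_0^2\le4L(\Delta+L4^{-m}R^2)$, which implies (9). □

## 5. Existence of an almost Lipschitz strongly monotone operator

We now combine $S$ and $J$. The construction alternates sums and parallel sums, in the spirit of Asplund's averaging of norms [2].

**Theorem 5.1.** *For every $r\ge2$ there are a separable superreflexive Banach space $X$, a homeomorphism $T:X\to X^*$ with $T0=0$, and a constant $C$ with the following properties.*

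(a) $\langle Tx-Ty,x-y\rangle\ge\|x-y\|^2$ *for all $x,y\in X$.*

(b) *For all distinct $x,y$ with $\|x\|,\|y\|\le R$,*
$$\|Tx-Ty\|\le C\|x-y\|\log^7\frac{4R}{\|x-y\|}.$$

(c) *No continuous function on a ball of $X$ is $r$-convex. In particular, none is strongly convex.*

*Proof.* Take the space of Section 3. Theorem 3.1 gives (c), and Theorem 4.1 gives superreflexivity. Properties (a) and (b) survive a change to an equivalent norm, after multiplying $T$ by a constant. In this proof we may therefore use the norm of Theorem 4.1, which we write as $\|\cdot\|$. By Theorem 3.2, there is $K\ge1$ with

$$\|f\|^2\le K\langle f,Sf\rangle,\qquad\|Sf-Sf'\|^2\le K\langle f-f',Sf-Sf'\rangle.\tag{13}$$

*Step 1.* Fix $n\ge1$ and $x\in X$. Put $y_0=x$ and $f_{n+1}=0$. We seek $f_k\in X^*$ and $y_k\in X$, $1\le k\le n$, such that

$$k^2(Sf_k+y_k-y_{k-1})=0,\qquad Kk^2Jy_k+(k+1)^2f_{k+1}-k^2f_k=0.\tag{14}$$

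Move $y_0$ to the right side. Pair the first equation with $f_k$ and the second with $y_k$. The linear terms then cancel in the sum over $k$. Thus the left sides define a mapping of $(X^*\times X)^n$ into its dual which is the sum of a bounded skew linear mapping and the mapping $(k^2Sf_k,Kk^2Jy_k)_k$. It is continuous, monotone and coercive, so (14) has a solution by Lemma 2.1(a). Choose one and put $T_nx=f_1$. Telescoping gives

$$x=y_n+\sum_{k=1}^nSf_k,\qquad T_nx=K\sum_{k=1}^nk^2Jy_k.\tag{15}$$

*Step 2.* By (14),

$$k^2\langle f_k,y_{k-1}\rangle=k^2\big(\langle f_k,Sf_k\rangle+K\|y_k\|^2\big)+(k+1)^2\langle f_{k+1},y_k\rangle.\tag{16}$$

Backward induction shows that the last term is nonnegative. Hence
$$\|f_k\|\,\|y_{k-1}\|\ge K^{-1}\|f_k\|^2+K\|y_k\|^2.$$
This gives $\|f_k\|\le K\|y_{k-1}\|$ and $K\|y_k\|^2\le K\|y_{k-1}\|^2/4$. Therefore

$$\|T_nx\|\le K\|x\|,\qquad\|y_k\|\le2^{-k}\|x\|.\tag{17}$$

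*Step 3.* Let $\|x\|,\|x'\|\le R$, and mark the solution for $x'$ by primes. Put
$$\Delta=\langle T_nx-T_nx',x-x'\rangle,\quad P_k=\langle f_k-f'_k,Sf_k-Sf'_k\rangle,\quad G_k=\langle Jy_k-Jy'_k,y_k-y'_k\rangle.$$
The computation (16), applied to differences, gives
$$\Delta=\sum_{k=1}^nk^2(P_k+KG_k),$$
and all terms are nonnegative. Since $\sum k^{-2}<2$, it follows from (13), (15) and (17) that

$$\|x-x'\|\le\sum_k(KP_k)^{1/2}+2^{1-n}R\le(2K\Delta)^{1/2}+2^{1-n}R.\tag{18}$$

Next, in the second formula of (15), use (9) for $k\le m$ and (17) for $k>m$. We obtain
$$\begin{aligned}\|T_nx-T_nx'\|&\le Cm^2\sum_{k\le\min(m,n)}k^2G_k^{1/2}+Cm^72^{-m}R\\&\le Cm^{7/2}\Delta^{1/2}+Cm^72^{-m}R.\end{aligned}$$
As $\Delta\le\|T_nx-T_nx'\|\,\|x-x'\|$, Young's inequality yields

$$\|T_nx-T_nx'\|\le Cm^7\big(\|x-x'\|+2^{-m}R\big),\tag{19}$$

with $C$ independent of $m$ and $n$.

*Step 4.* Fix a free ultrafilter on $\mathbb N$, and let $Tx$ be the weak limit of $2K\,T_nx$ along it. The limit exists by (17), and $T0=0$. Inequality (18) gives (a). Inequality (19) passes to weak limits, and the choice $m=\lceil\log_2(4R/\|x-x'\|)\rceil$ gives (b).

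Thus $T$ is continuous, monotone and coercive. It is onto by Lemma 2.1(a), and its inverse is Lipschitz by (a). □

**Remark 5.1.** By (b), $T$ is Hölder continuous on bounded sets with every exponent less than one, and $\|Tx\|\le C\|x\|$. By Proposition 2.1, the logarithmic factor cannot be removed. We do not claim that the exponent $7$ is optimal.

## 6. The auxiliary problem and convergence of an algorithm

Let $X$, with its quotient norm, and $T$ be as in Theorem 5.1. Let $D\subset X$ be nonempty, bounded, closed and convex. Given $\rho>0$ and $w\in X^*$, consider the auxiliary problem of finding $u\in D$ such that

$$\langle Tu-w,v-u\rangle+\rho\,\Phi(u,v)\ge0,\quad\forall v\in D.\tag{20}$$

The auxiliary problem of [21] has this form, with $h'$ in place of $T$ and with the data frozen at the current iterate.

**Theorem 6.1.** (a) *Under Assumption 2.1, problem* (20) *has a unique solution $u(w)$, and $\|u(w)-u(w')\|\le\|w-w'\|$.*

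(b) *Let $D$ be the closed unit ball, and let $h:D\to\mathbb R$ be continuous and convex. For $w\in X^*$, let $u_h(w)$ minimize $h-w$ on $D$; this is* (20) *with $\partial h$ in place of $T$ and $\Phi=0$. Then $u_h$ is neither Lipschitz nor Hölder continuous with exponent $1/(r-1)$ on $X^*$.*

*Proof.* (a) The left side of (20) satisfies Assumption 2.1, so Lemma 2.1(b) gives a solution. Let $u,u'$ solve (20) for $w,w'$. Testing each inequality at the other solution and adding gives $\|u-u'\|^2\le\langle w-w',u-u'\rangle$. This proves uniqueness and the estimate.

(b) Put $\gamma=1/(r-1)$. A bounded Lipschitz mapping is $\gamma$-Hölder, so suppose that $u_h$ is $\gamma$-Hölder with constant $L$. The function $h^*(w)=\max_D(w-h)$ then satisfies
$$h^*(w+e)+h^*(w-e)-2h^*(w)\le\langle e,u_h(w+e)-u_h(w-e)\rangle\le2L\|e\|^{1+\gamma}.$$
Let $x,y$ be interior points of $D$, and take $w\in\partial h((x+y)/2)$. For every $e\in X^*$,
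$$\begin{aligned}h(x)+h(y)&\ge\langle w+e,x\rangle+\langle w-e,y\rangle-h^*(w+e)-h^*(w-e)\\&\ge2h\Big(\frac{x+y}2\Big)+\langle e,x-y\rangle-2L\|e\|^{1+\gamma}.\end{aligned}$$
Since $1+1/\gamma=r$, maximizing over $e$ shows that $h$ is $r$-convex on the open ball. This contradicts Theorem 3.1. □

Finally, let $D$ lie in the unit ball, and suppose that $\Phi=\mathbb E\,\Phi_\omega$ is known only through samples. Here $\omega$ is a random element of a countable set.

**Algorithm 6.1.** *Draw independent samples $\omega_1,\dots,\omega_n$. Let $u_n$ solve* (20) *with $w=0$, $\rho=\sqrt n$, and $\Phi$ replaced by $\overline\Phi=\frac1n\sum_i\Phi_{\omega_i}$.*

Every solution $u$ of a monotone problem (1) satisfies $\Phi(v,u)\le0$ for all $v\in D$. We bound the expected violation of these inequalities by the stability argument of learning theory [17].

**Theorem 6.2.** *Suppose that each $\Phi_\omega$ satisfies Assumption 2.1 and is $1$-Lipschitz in its second argument. Then*
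$$\sup_{v\in D}\mathbb E\,\Phi(v,u_n)\le Cn^{-1/2}.$$
*In particular, if $\Phi_\omega(u,v)=f_\omega(v)-f_\omega(u)$ with $f_\omega$ convex and $1$-Lipschitz, then the expected optimality gap of $u_n$ is at most $Cn^{-1/2}$.*

*Proof.* Replace $\omega_i$ by an independent copy $\omega_i'$, and call the resulting solution $u_n^i$. Test each of the two auxiliary problems at the solution of the other and add. By monotonicity of the common terms,
$$\|u_n-u_n^i\|^2\le n^{-1/2}\big(\Phi_{\omega_i}(u_n,u_n^i)+\Phi_{\omega_i'}(u_n^i,u_n)\big)\le2n^{-1/2}\|u_n-u_n^i\|.$$
The point $u_n^i$ has the same law as $u_n$ and is independent of $\omega_i$. Hence
$$\mathbb E\,\Phi(v,u_n)=\mathbb E\,\Phi_{\omega_i}(v,u_n^i)\le\mathbb E\,\Phi_{\omega_i}(v,u_n)+2n^{-1/2}.$$
Average over $i$ and use
$$\overline\Phi(v,u_n)\le-\overline\Phi(u_n,v)\le n^{-1/2}\langle Tu_n,v-u_n\rangle\le Cn^{-1/2}.\qquad\square$$

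**Remark 6.1.** No online method has average regret $O(n^{-1/2})$ on the unit ball of $X$. To see this, let $n=2^k$, let $t_0,\dots,t_{n-1}$ be a uniformly random path from the root, and let $t_i'$ be the sibling of $t_i$. By (2), the linear losses
$$g_i(x)=\frac{x(t_i')-x(t_i)}{2\sqrt\kappa},\qquad1\le i<n,$$
have norm at most one. A point chosen with knowledge only of $g_1,\dots,g_{i-1}$ has expected loss zero. On the other hand, $n^{-\alpha}$ times the indicator of the path lies in the unit ball and has loss $-n^{-\alpha}/(2\sqrt\kappa)$ in every round. Thus every online method, including mirror descent with any auxiliary function, has expected average regret at least $n^{-\alpha}/(2\sqrt\kappa)$, where $\alpha<1/r$.
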